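# From Random MDPs to Average Q-learning: the Spectral Gap of the Optimal Policy and a Sharp Efficiency Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

AQ-learning adds one scalar update to Q-learning. On random MDPs it was observed to converge almost as fast as Q-learning with the optimal gain matrix. Its speed depends on the spectrum of the optimal policy's transition matrix, and in this paper we bound that spectrum for large sparse random MDPs. Each state-action pair has $b\ge2$ uniformly drawn successors with fixed probabilities $w_1,\dots,w_b$. Mean rewards are independent, with a symmetric log-concave density whose logarithm is Lipschitz. The discount $\gamma<1$ and the number of actions are fixed. We prove that, with high probability, all nontrivial eigenvalues of the optimal chain have modulus at most $\sqrt\beta+o(1)$, where $\beta=\sum_i w_i^2$. For noisy rewards and states sampled independently and uniformly, we then compute the large-size limit of the asymptotic variance of AQ-learning. It stays within a constant factor of the optimum if and only if $4\gamma^2\beta<1$, and the factor tends to 1 as $\beta\to0$. We also prove that, with independently sampled states, AQ-learning converges almost surely on every finite MDP.

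## 1 Introduction

Q-learning with harmonic learning rates is slow when $\gamma>1/2$, because it corrects the constant component of its error too weakly [Szepesvári, 1997; Devraj and Meyn, 2017]. Garcia and Serre [2001] computed the gain matrix that minimizes its asymptotic variance, and replaced this dense matrix by a diagonal plus a rank-one term. The resulting algorithm, AQ-learning, resembles R-learning [Schwartz, 1993]. They derived it for nearly uniform transitions, found experimentally that it is nearly optimal on large random MDPs, and left its convergence open.

The same correction underlies relative Q-learning [Devraj and Meyn, 2022], reward centering [Naik *et al.*, 2024] and accelerated value iteration [Morton and Wecker, 1977; Bertsekas, 1995]. Its benefit depends on the second eigenvalue of the optimal chain, which existing analyses take as given. Random MDPs with few successors per action are a standard test for such methods [Archibald *et al.*, 1995]. We know of no estimate of this eigenvalue for them.

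Random matrix theory covers a policy chosen in advance [Bordenave *et al.*, 2012]. For instance, the nontrivial eigenvalues of a random $b$-regular digraph have modulus at most $b^{-1/2}+o(1)$ [Coste, 2021]. The optimal policy, however, is selected among exponentially many, and each of its actions depends on the whole problem. It seeks out valuable states, and could create slow modes by doing so.

In this paper we show that it does not, for the class of random MDPs described in the abstract. We first prove convergence of AQ-learning under independent sampling of states (section 2). We then find the exact law of the optimal chain given the optimal values, and use log-concavity to show that its mean mixes quickly (section 3). This leads to the spectral bound (section 4) and to a sharp threshold for the efficiency of AQ-learning (section 5). Section 6 gives some numerical values.

## 2 The AQ-learning algorithm

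Consider an MDP with $n$ states, $n_A\ge2$ actions, mean rewards $r(s,a)$ and discount $0<\gamma<1$. Rewards are observed with independent, bounded, centered noise of variance $\sigma_0^2$. The greedy action is chosen with probability $\tau\in(0,1)$, and the other actions share the remainder equally. Let $p(a)$ be the probability of the chosen action. We multiply all learning rates by a constant $\alpha>0$; the algorithm of Garcia and Serre has $\alpha=1$.

> **AQ-learning Algorithm**
>
> Set $W=\rho=N=0$. For $t=1,2,\dots$:
>
> 1. Obtain a state $s$, choose $a$, and observe the reward $\hat r$ and the next state $s'$.
> 2. $N(s)\leftarrow N(s)+1$.
> 3. $d\leftarrow\hat r-\rho+\gamma\max_{a'}W(s',a')-W(s,a)$.
> 4. $W(s,a)\leftarrow W(s,a)+\alpha d/(N(s)p(a))$.
> 5. If $a$ was greedy, $\rho\leftarrow\rho+\alpha\gamma d/(\tau t)$.
>
> The estimate is $Q=W+\rho/(1-\gamma)$.

We write $\kappa=\gamma/(1-\gamma)$, $\mathbf 1$ for the vector of ones, and $\operatorname{osc}f=\sup f-\inf f$.

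### 2.1 Convergence

**Proposition 1**

*If states are drawn independently from a positive law $m$, then $Q_t\to Q^*$ almost surely, for every finite MDP and every $\alpha>0$.*

**Proof:** Let $T$ be the Bellman operator, $a^*(s)$ the greedy action and $\Delta=Q-Q^*$. Almost surely $N(s)/t\to m(s)$. The mean increment of $\Delta$ is therefore $\frac\alpha t\,(F-\Delta+o(1)\|\Delta\|)$, where

$$F=TQ-TQ^*+\kappa\mathbf 1\sum_s m(s)\,(TQ-Q)(s,a^*(s)).$$

Fix a pair $x_0$. The entries of $TQ-TQ^*$ lie between $\gamma\min\Delta$ and $\gamma\max\Delta$. Hence $\operatorname{osc}F\le\gamma\operatorname{osc}\Delta$. Since $\kappa(1-\gamma)=\gamma$, we also have $|F(x_0)|\le(1+2\kappa)\operatorname{osc}\Delta$. So in the norm

$$\operatorname{osc}\Delta+\frac{1-\gamma}{2(1+2\kappa)}|\Delta(x_0)|,$$

$F$ is at most $(1+\gamma)/2$ times $\Delta$.

We smooth this norm, in the spirit of [Chen *et al.*, 2020]. It is a maximum of finitely many linear forms. Replacing the maximum by an $\ell^q$ norm, with $q$ even and large, keeps the factor below 1 and gives a squared norm $\Psi$ with Lipschitz gradient. For some $c>0$,

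$$\mathbb E[\Psi_{t+1}\mid\text{past}]\le\Psi_t-\frac{c-\varepsilon_t}{t}\Psi_t+\frac{C_t}{t^2}(1+\Psi_t),$$

where almost surely $\varepsilon_t\to0$ and $\sup_tC_t<\infty$. The almost-supermartingale theorem [Robbins and Siegmund, 1971] shows that $\Psi_t$ converges and that $\sum_t\Psi_t/t<\infty$. The limit is thus 0. $\square$

### 2.2 Asymptotic variance

Assume that the optimal policy $\pi^*$ is unique, and let $P$ be its transition matrix. Let $\sigma$ be the diagonal matrix with

$$\sigma(s)^2=\sigma_0^2+\gamma^2\operatorname{Var}\big(V^*(s')\mid s,\pi^*(s)\big).$$

Near $Q^*$, the error on $V_t=\max_aQ_t(\cdot,a)$ follows a linear recursion. Its mean matrix is $-\alpha G(I-\gamma P)$ and its noise covariance is $\alpha^2G\Sigma G^T$, where

$$G=I+\kappa\mathbf 1m^T,\qquad\Sigma=\operatorname{diag}\big(\sigma(s)^2/(\tau m(s))\big).$$

One checks that $G(I-\gamma P)=I-\gamma D$, with

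$$D=P-\mathbf 1\nu^T,\qquad\nu^T=m^T(I-\gamma P)/(1-\gamma).$$

Since $\nu^T\mathbf 1=1$, we have $D\mathbf 1=0$. The spectrum of $D$ is that of $P$, with one eigenvalue 1 replaced by 0.

Like Garcia and Serre, we measure performance by the asymptotic variance of the ODE method [Benveniste *et al.*, 1990]. For the vector $\sqrt t\,(V_t-V^*)$ it equals

$$v_\alpha=\alpha^2\int_0^\infty e^{-(2\alpha-1)x}\big\|e^{\alpha\gamma xD}G\Sigma^{1/2}\big\|_F^2\,dx\in[0,\infty].\tag{1}$$

The optimal gain gives

$$v^*=\big\|(I-\gamma P)^{-1}\Sigma^{1/2}\big\|_F^2.\tag{2}$$

All statements about variance below concern these two quantities. Note that $v_\alpha$ is finite whenever $\alpha(1-\gamma\operatorname{Re}\lambda)>1/2$ for every eigenvalue $\lambda$ of $D$.

## 3 Asymptotic approximation of a random MDP

Fix $n_A$, $\gamma$, and positive weights $w_1,\dots,w_b$ with sum 1, where $b\ge2$. Put

$$\beta=\sum_iw_i^2<1,\qquad\bar w=\max_iw_i.$$

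Each pair $(s,a)$ has $b$ successors, drawn independently and uniformly from the $n$ states. The $i$-th is reached with probability $w_i$. Equal weights give $\beta=1/b$.

The mean rewards are independent of each other and of the successors. Their common density $g$ is symmetric and log-concave, and $\log g$ is Lipschitz. The logistic and Laplace laws are examples. We scale the rewards so that the Lipschitz constant is exactly 1. Then $\mathbb Ee^{t|r|}<\infty$ for $t<1$, and

$$e^{-|z|}\le g(v-z)/g(v)\le e^{|z|}.\tag{3}$$

We let $n\to\infty$. Constants $C$ may depend on the fixed parameters, and $O_P(1)$ means bounded in probability.

### 3.1 Exact law of the optimal chain

The optimal policy is almost surely unique. Indeed, for $a\ne\pi(s)$ the reward $r(s,a)$ has a density and is independent of $V^\pi$, so ties have probability zero.

Let $y_1(s),\dots,y_b(s)$ be the successors of $(s,\pi^*(s))$. For $V\in\mathbb R^n$, let $\mathbb P_0$ be the law under which these $b$-tuples are independent across states, with probabilities proportional to

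$$g\Big(V(s)-\gamma\sum_iw_iV(y_i(s))\Big).$$

Put $K=\mathbb E_0P$. The next identity is a formula of Kac–Rice type [Azaïs and Wschebor, 2009].

**Proposition 2**

*Given $\pi^*$ and $V^*=V$, the law of the optimal successors has density $\det(I-\gamma P)/\det(I-\gamma K)$ with respect to $\mathbb P_0$.*

**Proof:** Fix all successors and a policy $\pi$. The rewards of $\pi$ equal $(I-\gamma P_\pi)V^\pi$. So $V^\pi$ has density

$$\det(I-\gamma P_\pi)\prod_sg\big(V(s)-\gamma P_\pi V(s)\big).$$

The policy is optimal exactly when $r(s,a)\le V(s)-\gamma P_aV(s)$ for all $a\ne\pi(s)$. The probability of this event depends only on $V$ and on the successors of the other actions. Summing over those successors leaves a factor that depends only on $V$. Finally, a determinant is linear in each row, so $\mathbb E_0\det(I-\gamma P)=\det(I-\gamma K)$. $\square$

### 3.2 Limiting values

Let $V^L$ be the result of $L$ steps of value iteration from 0. Consider the infinite tree in which every state has $n_Ab$ new successors. At its root, $\mathbb E|V^{L+1}-V^L|=O((L+1)\gamma^L)$, so $V^L$ converges. The limit solves a recursive distributional equation [Aldous and Bandyopadhyay, 2005]:

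$$V\overset d=\max_{a\le n_A}Y_a,\qquad Y=r+\gamma\sum_iw_iV_i.\tag{4}$$

Here the $V_i$ are independent copies of $V$, and the $Y_a$ are independent copies of $Y$. Let $\varphi$ be the density of $V$.

**Proposition 3**

*(i) For $t<1$, $\mathbb Ee^{t|V|}<\infty$ and $n^{-1}\sum_se^{t|V^*(s)|}=O_P(1)$.*

*(ii) Let $F$ be a function of the rewards and optimal values within a fixed depth below a state. Assume that it has polynomial growth and is almost surely continuous under the tree law. Then its average over the states converges in probability to its expectation on the tree.*

**Proof:** On the tree, put $M_L=\mathbb Ee^{t|V^L|}$. Independence and Jensen's inequality give

$$M_L\le n_A\,\mathbb Ee^{t|r|}\,M_{L-1}^\gamma,$$

so $M_L$ is bounded.

In the finite MDP, with probability tending to 1, all rewards have modulus at most $2\log n$. Then $\|V^*\|_\infty=O(\log n)$, and $\|V^*-V^L\|_\infty\to0$ for $L=\lceil C\log\log n\rceil$ with $C$ large.

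A neighbourhood of depth $L+O(1)$ contains polylogarithmically many states. Hence only polylogarithmically many of these neighbourhoods fail to be trees, and the rewards in them are $O(\log\log n)$, with probability tending to 1. Their contribution to both averages vanishes. For the other states, the bound on $M_L$ gives (i) and the uniform integrability of $F$. Two given states have disjoint tree neighbourhoods with probability tending to 1, which gives (ii). $\square$

### 3.3 Mean transition matrix

For a law $\eta$ on $\mathbb R$, let $\eta_v$ be the law on $\mathbb R^b$ proportional to

$$g\Big(v-\gamma\sum_iw_ix_i\Big)\prod_i\eta(dx_i).$$

Let $\mathcal K_\eta(v,\cdot)$ be the mixture of its marginals with weights $w_i$. On the tree, $\varphi_v$ is the law of the values of the optimal successors of a state whose value is $v$. Thus $\mathcal K=\mathcal K_\varphi$ describes the sequence of values along an optimal trajectory. A slow mode of $\mathcal K$ would be a slow mode created by optimization.

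We use standard facts on log-concave laws [Saumard and Wellner, 2014]. They are closed under independent sums and weak limits. Their distribution functions are log-concave. They have exponential tails on the scale of their standard deviation.

**Proposition 4**

*With $\theta=\gamma\beta$, every bounded $f$ satisfies $\operatorname{osc}\mathcal K^kf\le C\theta^k\operatorname{osc}f$ for all $k$.*

**Proof:** Let $\varphi_Y$ and $\Phi_Y$ be the density and distribution function of $Y$. By (4),

$$\varphi=n_A\,\varphi_Y\,\Phi_Y^{\,n_A-1}.$$

The same relation holds at each step of value iteration. By induction and passage to the limit, $\varphi$ and $\varphi_Y$ are log-concave.

Put $h=-(\log\varphi)'$ and $h_Y=-(\log\varphi_Y)'$. Then

$$h=h_Y-(n_A-1)\varphi_Y/\Phi_Y.$$

The function $h_Y$ is continuous, and $|h_Y|\le1$ by (3). The ratio $\varphi_Y/\Phi_Y$ is nonincreasing and at most 1. So $h$ is bounded and continuous, and $h-h_Y$ is nondecreasing.

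Moreover $h_Y$ is strictly increasing. Indeed $h_Y(v)=\mathbb E[-(\log g)'(r)\mid Y=v]$, and the function inside is nondecreasing and not constant. For $v<v'$, the conditional laws of $r$ have full support and a nondecreasing, nonconstant likelihood ratio, because $Y-r$ has a positive log-concave density. Their distribution functions are therefore strictly ordered everywhere.

Let $\psi_i$ be the log-concave density of $Y-\gamma w_iV_i$. The $i$-th marginal of $\varphi_v$ has density

$$\varphi(x)\,\psi_i(v-\gamma w_ix)/\varphi_Y(v).$$

It increases with $v$ in likelihood ratio order, so $\mathcal K$ preserves nondecreasing functions. Integration by parts, as in the score identity of [Stam, 1959], shows that the mean of $h$ under this marginal is $\gamma w_ih_Y(v)$. Hence

$$\mathcal Kh=\theta h_Y.\tag{5}$$

Say that $f$ is $\Lambda$-Lipschitz in $h$ if $\Lambda h\pm f$ are both nondecreasing. In that case (5) shows that $\Lambda\theta h_Y\pm\mathcal Kf$ are nondecreasing, and hence so are $\Lambda\theta h\pm\mathcal Kf$. Thus $\mathcal K$ multiplies Lipschitz constants in $h$ by at most $\theta$.

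It remains to pass to bounded functions. The ratio in (3) tends to $e^{\pm z}$ as $v\to\pm\infty$. By dominated convergence, $v\mapsto\mathcal K(v,\cdot)$ is continuous in total variation on $[-\infty,\infty]$. The function $h$ maps this interval homeomorphically onto a compact interval. The functions $\mathcal Kf$ with $\operatorname{osc}f\le1$ are therefore equicontinuous as functions of $h$.

Consequently there is a $\Lambda$ such that each of them equals $f_1+f_2$, with $f_1$ being $\Lambda$-Lipschitz in $h$ and $\operatorname{osc}f_2\le\theta/2$. Repeating this decomposition on $f_2$ gives

$$\operatorname{osc}\mathcal K^kf\le\Lambda\operatorname{osc}h\sum_{j<k}(\theta/2)^j\theta^{k-1-j}+(\theta/2)^k\le C\theta^k.\qquad\square$$

We now return to finite $n$. Fix $t_0\in(\gamma\bar w,1)$. Call a deterministic sequence of vectors $V\in\mathbb R^n$ *regular* if their empirical laws $\eta_n$ converge weakly to $\varphi$ and $\int e^{t_0|x|}d\eta_n$ stays bounded.

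By Proposition 3, for each $\delta>0$ there are sets that contain $V^*$ with probability at least $1-\delta$ for large $n$, and from which every sequence is regular. It thus suffices to prove our statements conditionally on $V^*=V$, along an arbitrary regular sequence.

Put $u_j=e^{\gamma\bar w|V(j)|}$. Regularity gives $\sum_ju_j\le Cn$ and $\max_ju_j=o(n)$. By (3), for every state $s$ and every set $I$ of successor indices,

$$\mathbb P_0\big(y_i(s)=j_i\text{ for all }i\in I\big)\le C\prod_{i\in I}\frac{u_{j_i}}n.\tag{6}$$

**Proposition 5**

*Fix $1<R<\beta^{-1/2}$. Along a regular sequence, for $n$ large:*

*(i) $|\operatorname{tr}K^k-1|\le C\beta^{k/2}$ for all $k\ge1$;*

*(ii) $C^{-1}|1-z|\le|\det(I-zK)|\le C$ for $|z|\le R$;*

*(iii) $(I-zK)^{-1}=I+Z$ with $|Z(s,j)|\le Cu_j/n$, for $|z|=R$.*

**Proof:** We have $K(s,j)=k_n(V(s),V(j))/n$, where $k_n$ is the density of $\mathcal K_{\eta_n}$ with respect to $\eta_n$.

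The functions $g(v-\cdot)/g(v)$ are locally equicontinuous and dominated as in (3), and $e^{\gamma\bar w|x|}$ is uniformly integrable under the $\eta_n$. So $k_n(v,x)$ converges to the corresponding density of $\mathcal K$, uniformly in $v$ and locally uniformly in $x$. It is also bounded by $Ce^{\gamma\bar w|x|}$. By induction the same holds for each iterated kernel.

It follows that, for fixed $k$, the contraction coefficient of $\mathcal K_{\eta_n}^k$ for $\operatorname{osc}$ converges to that of $\mathcal K^k$. Since $\theta<\sqrt\beta$, Proposition 4 gives a $k_0$ for which the coefficient of $K^{k_0}$ is eventually below $\beta^{k_0/2}$. By submultiplicativity, the coefficient of $K^k$ is at most $C\beta^{k/2}$ for all $k$.

Let $\varpi_K$ be the invariant law of $K$. Applying (6) to the last step gives

$$\varpi_K(j)\le Cu_j/n,\qquad|K^k(s,j)-\varpi_K(j)|\le C\beta^{k/2}u_j/n\quad(k\ge1).$$

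This proves (i). Parts (ii) and (iii) follow from

$$\det(I-zK)=(1-z)\exp\Big(-\sum_{k\ge1}(\operatorname{tr}K^k-1)\frac{z^k}k\Big),$$

$$Z=\frac z{1-z}\mathbf 1\varpi_K^T+\sum_{k\ge1}z^k(K^k-\mathbf 1\varpi_K^T).\qquad\square$$

## 4 Spectrum of the optimal policy

We study $\chi_n(z)=\det(I-zP)$. We first show that it is tight, and then identify its limits through short cycles. This strategy is due to Bordenave, Chafaï and García-Zelada [2022]. It was applied to sparse matrices in [Coste, 2023] and to variance profiles in [Hachem and Louvaris, 2025]. Our rows have dependent entries and an inhomogeneous mean, which requires the following estimate.

### 4.1 Second moments

**Proposition 6**

*Let $X$ have independent centered complex rows. Suppose that row $s$ has covariance $\operatorname{diag}B(s,\cdot)+O_s$, where*

$$0\le B(s,j)\le Cu_j/n,\qquad|O_s(j,l)|\le Cu_ju_l/n^2,$$

*and that the row sums of $B$ are at most a constant $\vartheta<1$. Then $\mathbb E|\det(I-X)|^2$ stays bounded as $n\to\infty$.*

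**Proof:** Principal minors with different index sets are orthogonal, so

$$\mathbb E|\det(I-X)|^2=\sum_J\mathbb E|\det X_{JJ}|^2.$$

Each term depends only on the row covariances, and increases with them in the semidefinite order.

Let $U=\operatorname{diag}(u_j/n)$ and $\delta=(\max_ju_j/n)^{1/2}\to0$. Apply the inequality $x\le\delta+x^2/\delta$ to the Hermitian matrix $U^{-1/2}O_sU^{-1/2}$. This gives

$$O_s\preceq\delta U+O_s',\qquad O_s'=O_sU^{-1}O_s/\delta\succeq0.$$

The diagonal entries of $O_s'$ are at most $a_j:=C\delta u_j/n$.

We may therefore replace $X$ by a sum $X^0+X^1$ of independent centered Gaussian matrices. The entries of $X^0$ are independent, with variances $B^0(s,j)=B(s,j)+\delta u_j/n$. The rows of $X^1$ are independent, with covariances $O_s'$.

Expand $\det(X^0+X^1)_{JJ}$ into products of complementary minors. These products are orthogonal. A minor of $X^0$ has second moment equal to the corresponding permanent of $B^0$. For a $k\times k$ minor of $X^1$ with column set $T$, divide column $j$ by $\sqrt{a_j}$ and apply Hadamard's inequality to the rows. Its second moment is at most

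$$k^k\prod_{j\in T}a_j\le k!\prod_{j\in T}(ea_j),$$

which is the permanent of the matrix with entries $ea_j$. Hence

$$\mathbb E|\det X_{JJ}|^2\le\operatorname{per}B'_{JJ},\qquad B'(s,j)=B^0(s,j)+ea_j.$$

The sum of these permanents runs over collections of disjoint cycles, so it is at most $\exp(\sum_k\operatorname{tr}B'^k/k)$. For large $n$ the row sums of $B'$ are at most some $\vartheta'<1$, and its entries are at most $Cu_j/n$. Thus $\operatorname{tr}B'^k\le C\vartheta'^{\,k-1}$. $\square$

**Proposition 7**

*Along a regular sequence, for $1<R<\beta^{-1/2}$, $|z|=R$ and $n$ large,*

$$\mathbb E_0|\chi_n(z)|^2+\frac1n\mathbb E_0\|\operatorname{adj}(I-zP)\,\sigma\|_F^2\le C.$$

**Proof:** Let $\Xi$ have independent centered Gaussian entries of variance $1/n$. Choose $\varepsilon>0$ with $R^2(\beta+\varepsilon^2)<1$. Then

$$\det(I-zP-z\varepsilon\Xi)=\det(I-X)\det(I-zK),\qquad X=z(P-K+\varepsilon\Xi)(I+Z).$$

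By (6), row $s$ of $P-K$ has covariance

$$\mathbb 1_{j=l}\sum_iw_i^2\,\mathbb P_0(y_i(s)=j)+O(u_ju_l/n^2).$$

The diagonal part sums to $\beta$. By Proposition 5(iii), multiplication by $I+Z$ changes the covariance only by $O(u_ju_l/n^2)$. So Proposition 6 applies with $\vartheta=R^2(\beta+\varepsilon^2)$, and $\det(I-zP-z\varepsilon\Xi)$ has a bounded second moment.

Expand this determinant in $\Xi$. The terms are orthogonal, and those of degrees 0 and 1 contribute

$$\mathbb E_0|\chi_n(z)|^2+\frac{R^2\varepsilon^2}n\mathbb E_0\|\operatorname{adj}(I-zP)\|_F^2.$$

Finally, column $s$ of the adjugate does not involve row $s$ of $P$. It is therefore independent of $\sigma(s)$ under $\mathbb P_0$. We have $\mathbb E_0\sigma(s)^2\le C$ by (6) and regularity. $\square$

### 4.2 Short cycles

**Proposition 8**

*Along a regular sequence, $\limsup_n\mathbb E_0|\operatorname{tr}P^k-1|\le Ck\beta^{k/2}$, with $C$ independent of $k$.*

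**Proof:** Regard each pair $(s,i)$ as an edge from $s$ to $y_i(s)$, of weight $w_i$. Then $\operatorname{tr}P^k$ is the total weight of the closed walks of length $k$.

Consider a fixed pattern of edges in which every state has an incoming edge and some state has two. By (6), its expected number of occurrences is at most a constant times

$$\prod_{\text{states}}\ \sum_j(u_j/n)^{\text{in-degree}}=O(\max_ju_j/n)=o(1).$$

So we may discard walks that use more edges than states. Every remaining walk turns $q$ times around a simple cycle of length $k/q$.

Put $B_q(s,j)=\sum_iw_i^q\,\mathbb P_0(y_i(s)=j)$. Its row sums equal $\sum_iw_i^q$, which is at most $\beta^{q/2}$ when $q\ge2$. By (6), the walks with a given $q\ge2$ have expected weight at most

$$\operatorname{tr}B_q^{k/q}\le C\beta^{k/2}.$$

The walks with $q=1$ have expected weight $\operatorname{tr}K^k+o(1)$. To bound their variance, note that disjoint cycles are independent, and that distinct intersecting cycles form a negligible pattern. Identical cycles contribute at most $k\operatorname{tr}B_2^k\le Ck\beta^k$. Proposition 5(i) completes the proof. $\square$

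**Theorem 1**

*For the random MDP of section 3 and every $\varepsilon>0$, the following holds with probability tending to 1. The eigenvalue 1 of the optimal transition matrix $P$ is simple, and all its other eigenvalues have modulus at most $\sqrt\beta+\varepsilon$.*

*Moreover, if $\varpi$ is the invariant law of $P$ and $1<R<\beta^{-1/2}$, then*

$$\frac1n\sum_{k\ge0}R^{2k}\big\|(P^k-\mathbf 1\varpi^T)\sigma\big\|_F^2=O_P(1).\tag{7}$$

**Proof:** We first work under $\mathbb P_0$. By Proposition 7, Cauchy's formula and Montel's theorem, the $\chi_n$ are tight as analytic functions on the disc $|z|<\beta^{-1/2}$.

Take a subsequence along which $\chi_n$ and all the traces $\operatorname{tr}P^k$ converge jointly in law, to $\chi$ and $T_k$. Newton's identities pass to the limit, so near 0

$$\chi(z)=(1-z)\exp\Big(-\sum_k(T_k-1)\frac{z^k}k\Big).$$

By Proposition 8 and Fatou's lemma, this series converges almost surely on the whole disc. So the only zero of $\chi$ is a simple zero at 1.

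By Hurwitz's theorem, with probability tending to 1, $\chi_n$ has no other zero in $|z|\le R$. Also $1/\min_{|z|=R}|\chi_n(z)|=O_P(1)$. The first fact is the spectral claim, since $R$ is arbitrary. The second, with Proposition 7, shows that the mean of $n^{-1}\|(I-zP)^{-1}\sigma\|_F^2$ over the circle $|z|=R$ is $O_P(1)$. On this circle

$$(I-zP)^{-1}=\frac{\mathbf 1\varpi^T}{1-z}+\sum_{k\ge0}z^k(P^k-\mathbf 1\varpi^T),$$

and the first term expands in negative powers of $z$. Parseval's identity gives (7).

The true conditional law has density $\chi_n(\gamma)/\det(I-\gamma K)$ with respect to $\mathbb P_0$. This density has a bounded second moment, by Proposition 5(ii), Proposition 7 and Cauchy's formula. By the Cauchy–Schwarz inequality, events of small $\mathbb P_0$-probability have small true probability. Both claims therefore transfer. $\square$

Theorem 1 also applies to planning. Value iteration becomes greedy for $\pi^*$ after finitely many steps, and its error is then multiplied by $\gamma P$ at each step. With probability tending to 1, its error modulo constants thus has asymptotic rate at most $\gamma(\sqrt\beta+\varepsilon)$, instead of the general bound $\gamma$.

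## 5 Efficiency of AQ-learning

Theorem 1 shows that $v_\alpha$ is finite with probability tending to 1 whenever

$$\alpha(1-\gamma\sqrt\beta)>1/2.\tag{8}$$

This holds for every positive sampling law $m$. It also holds for the linearization along a single trajectory. In that case $m$ is the invariant law of the exploration policy and $P$ is restricted to its support, which only removes eigenvalues. For uniform sampling we can compute the limit and show that (8) is sharp.

### 5.1 Limiting variance

**Theorem 2**

*Consider the random MDP of section 3, with $m$ uniform, $\sigma_0>0$ and $\alpha>1/2$. Put $\zeta=\gamma^2\beta$. There are numbers $c_k\in[\sigma_0^2,\sigma_0^2+\bar c]$, with $\bar c<\infty$ independent of $\sigma_0$ and $\alpha$, such that in probability*

$$\frac{\tau v^*}{n^2}\to\sum_{k\ge0}c_k\zeta^k,\qquad\frac{\tau v_\alpha}{n^2}\to\sum_{k\ge0}c_k\binom{2k}k\frac{\alpha^{2k+2}\,\zeta^k}{(2\alpha-1)^{2k+1}}.$$

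*The ratio $v_\alpha/v^*$ has a finite limit if (8) holds, and tends to infinity otherwise. For AQ-learning ($\alpha=1$) the condition is $4\gamma^2\beta<1$. As $\beta\to0$, its limiting ratio is $1+O(\gamma^2\beta)$, with a constant that depends only on $n_A$, $g$ and $\sigma_0$.*

**Proof:** Here $\Sigma=(n/\tau)\sigma^2$.

*Fixed powers.* On a tree, $P^k(s,\cdot)$ and $P^l(s,\cdot)$ have disjoint supports when $k\ne l$. Proposition 3(ii) therefore gives

$$\frac1n\langle P^k\sigma,P^l\sigma\rangle_F\to\mathbb 1_{k=l}\,c_k\beta^k.\tag{9}$$

Here $c_k$ is the expected value of $\sigma^2$ after $k$ optimal steps from the root, when successor $i$ is chosen with probability $w_i^2/\beta$.

The choice of this path depends on the subtree at its end only through the value $v$ of the end state. Given $v$, the optimal successors of that state have values with law $\varphi_v$. So we may take

$$\bar c=\sup_v\int(x-\mathbb EV)^2\,\mathcal K(v,dx),$$

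which is finite by (3) and Proposition 3(i).

By induction, $D^kG=P^k-\mathbf 1\nu^TP^{k-1}$ for $k\ge1$. Hence, for every $k\ge0$, $D^kG-P^k=\mathbf 1\xi^T$, where $\xi^T$ is a fixed combination of the vectors $m^TP^j$, $j\le k$. With probability tending to 1, all in-degrees are at most $\log n$ and $\max_s\sigma(s)=O(\log n)$. Then $n^{-1}\|\mathbf 1\xi^T\sigma\|_F^2=|\xi^T\sigma|^2\to0$. So (9) also holds with $D^kG$ in place of $P^k$.

*Tails.* Put $A_k=P^k-\mathbf 1\varpi^T$. Then $D^kG=A_k-\mathbf 1\nu^TA_{k-1}$ for $k\ge1$. The mean squared in-degree is $O_P(1)$, so the Euclidean norm of $\nu$ satisfies $\sqrt n\,|\nu|=O_P(1)$. By (7),

$$\sup_kR^k\,n^{-1/2}\|D^kG\sigma\|_F=O_P(1).\tag{10}$$

Also $P^k=A_k+I-A_0$, so $\sup_kn^{-1/2}\|P^k\sigma\|_F=O_P(1)$. Expanding (2) and using (9) gives the limit of $v^*$.

*The integral.* By (9) and (10), uniformly for $x$ in compact sets,

$$\frac1n\big\|e^{\alpha\gamma xD}G\sigma\big\|_F^2\to\sum_kc_k\beta^k\frac{(\alpha\gamma x)^{2k}}{k!^2}.$$

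For all $x$, the left side is at most $O_P(1)\,e^{2\alpha\gamma x/R}$. Under (8) we can choose $R$ so that $2\alpha\gamma/R<2\alpha-1$. We may then integrate in (1), which yields the stated series.

If (8) fails, we integrate over $[0,x_0]$ and let $x_0\to\infty$. The series diverges, also in the case of equality, because $c_k\ge\sigma_0^2$ and $\binom{2k}k\sim4^k/\sqrt{\pi k}$.

*Small $\beta$.* The Efron–Stein inequality applied to (4) gives

$$\operatorname{Var}V\le n_A(\operatorname{Var}r+\beta\operatorname{Var}V).$$

So $\operatorname{Var}V\le2n_A\operatorname{Var}r$ once $\beta\le1/(2n_A)$. Since $\log\psi_i$ is 1-Lipschitz and $\bar w\le\sqrt\beta$, the density of $\mathcal K(v,\cdot)$ with respect to $\varphi$ is at most

$$e^{\sqrt\beta|x-\mathbb EV|}\big/\,\mathbb Ee^{-\sqrt\beta|V-\mathbb EV|}.$$

The law $\varphi$ is log-concave with bounded variance. Hence, for small $\beta$, $\bar c$ is bounded in terms of $n_A$ and $g$ alone. The limiting ratio for $\alpha=1$ then lies between 1 and

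$$1+(1+\bar c/\sigma_0^2)\big((1-4\zeta)^{-1/2}-1\big).\qquad\square$$

### 5.2 Optimization of the learning rate

When reward noise dominates, that is as $\sigma_0\to\infty$, the $c_k/\sigma_0^2$ tend to 1 uniformly. Under (8) the limiting ratio becomes

$$\frac{(1-\zeta)\,\alpha^2}{\sqrt{(2\alpha-1)^2-4\alpha^2\zeta}}.\tag{11}$$

For AQ-learning this is $(1-\zeta)/\sqrt{1-4\zeta}$. The minimum of (11) is reached at

$$\alpha_{opt}=\frac2{3-\sqrt{1+8\zeta}},$$

which stays bounded as $\gamma\to1$. For any noise level, the choice $\alpha=1/(1-\sqrt\beta)$ satisfies (8) for every $\gamma<1$.

## 6 Examples

With equal weights, the threshold for AQ-learning is $b=4\gamma^2$. Four successors per action are therefore enough at every fixed discount. With three successors the critical discount is $\sqrt3/2$, and with two it is $1/\sqrt2$.

The table evaluates (11) for $\gamma=0.9$. Its entries come from the formula and not from simulations.

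| $b$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| ratio for $\alpha=1$ | $\infty$ | $\infty$ | 1.83 | 1.12 | 1.01 |
| $\alpha_{opt}$ | 2.13 | 1.64 | 1.45 | 1.17 | 1.02 |
| ratio for $\alpha_{opt}$ | 1.49 | 1.30 | 1.21 | 1.08 | 1.01 |

The experiments of Garcia and Serre used a different ensemble, with dense transitions and bounded rewards. The near-optimality they report agrees with the regime of large $b$.

## 7 Conclusions

We have shown that, in the random MDPs of section 3, optimization creates no eigenvalue outside the disc of radius $\sqrt\beta+o(1)$ apart from the trivial one. Removing the constant mode is then enough to bring Q-learning within a constant factor of the optimal gain. Under uniform sampling with noisy rewards, the original learning rates achieve this exactly when $4\gamma^2\beta<1$.

Several questions remain open. Our proof uses the Lipschitz property of $\log g$, so it does not cover Gaussian or uniform rewards. It also keeps $\gamma$ fixed as $n$ grows. Beyond the threshold we prove that $v_\alpha/v^*$ diverges, but not that $v_\alpha$ is infinite for finite $n$.

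Finally, Proposition 1 assumes independently sampled states. Along a single trajectory we have only the local statement that follows (8), and the global convergence of AQ-learning in that setting is not settled here.
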